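# When Can the Best Intervention Be Found? A Complete Criterion for Pure Exploration of Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration of causal bandits, a learner looks for the best intervention in an action set, and saves experiments by reasoning about actions that it does not play. Choosing the best action appears easier than evaluating the actions, since only the signs of some reward gaps matter. We determine exactly when it is easier, for every causal graph with hidden variables, all finite alphabets, every action set $A$ and every set $B$ of playable experiments. The best action is identifiable from $B$ if and only if every action that can be the unique optimum has an identifiable reward, or $A$ has one explicit exceptional form. For $|A|>1$ the exception requires binary variables. The proof rests on a graphical description of the irreducible factors of a reward gap.

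The criterion yields a dichotomy. When it holds, an algorithm that plays only $B$ has a gap-dependent sample complexity with no dependence on $|A|$. When it fails, every algorithm needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ plays outside $B$, even if it knows the distributions of all experiments in $B$ exactly.

## 1 Introduction

Pure exploration asks a learner to find the best of several actions from noisy trials. In a classical bandit, every action has to be tried. In a causal bandit [14], the actions are interventions on a known causal graph and each trial reveals all observed variables. One experiment can then inform the learner about many actions.

Xiong and Chen [23] studied combinatorial pure exploration (CPE) on graphs with hidden variables. Their algorithm estimates an action from passive observations if the action has an admissible sequence, and relies on playing it otherwise. Admissible sequences cover only some identifiable rewards. Moreover, even identifiability could be more than a learner needs, because the task is to choose an action and no reward has to be reported. This leaves a basic question open: *which experiments suffice to find the best action?*

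Choosing and evaluating do differ. Consider binary variables $X\to M\to Y$, with a hidden common cause of $X$ and $M$. Let the actions be $do(X=1)$ and $do(M=1)$. Either can be the better one. Observational data identify neither the reward of $do(X=1)$ nor the gap between the actions. However,
$$\mu_{do(X=1)}-\mu_{do(M=1)}=P(M=0\mid do(X=1))\,\big(\mathbb E[Y\mid M=0]-\mathbb E[Y\mid M=1]\big),$$
so they do identify the better action. One might expect large graphs and combinatorial action sets to offer many such opportunities.

We prove that this example is essentially the only one. Call an action a *contender* if it is the unique optimum in some model. Our results are as follows.

1. A reward gap is a polynomial in natural coordinates of the causal model. We read all its irreducible factors off the graph (Theorem 1).
2. The best action is identifiable if and only if all contenders have identifiable rewards, or the action set has the form of the example above (Theorem 2). This is our main result. It places no restriction on the graph, the finite alphabets, the actions or the experiments.
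3. We characterize the contenders for two standard kinds of action sets, which gives polynomial-time tests. For general action sets, deciding whether the best action is identifiable is coNP-hard (Theorem 3).
4. The criterion separates the problems that need no plays outside $B$ from those that need $\Theta(\varepsilon^{-2}\log(1/\delta))$ such plays (Theorems 4 and 5).

All proofs are in the appendix.

**Related Work.** Identifiability of a single causal effect was characterized in [11, 21], building on [22]. The extension to several experiments is in [13, 17]. These results show when a reward is undetermined, but an undetermined reward need not affect the decision. Lee and Bareinboim [15, 16] characterized the possibly optimal intervention sets when all interventions on the manipulable variables are allowed. Theorem 3(b) extends their criterion to any family of target sets.

The distinction between deciding and estimating is stressed in [10]. Optimal treatment rules can be identified without the treatment effect under additional instrumental-variable assumptions [5]. Bounds on unidentified effects have been used to discard actions [18, 24] and to select experiments [19]. To our knowledge, identifiability of the best action has not been characterized for general graphs.

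The closest analogue of our theorem is in finite partial monitoring. There, learning is possible exactly when the loss differences of Pareto-optimal actions can be estimated [1]. That theory is linear in the unknown distribution. Causal reward gaps are polynomials, and the example above shows that the analogous statement fails when they factor.

Our coordinates are an interventional version of the parametrization in [9]. Lemma 1(c) is an analogue of Evans's dimension theorem [8], and its proof uses the parity device of [21].

## 2 Model and Preliminaries

**Causal Models.** A causal graph $G$ is a DAG on $n$ observed variables $V$ and some hidden variables. The hidden variables are roots, which loses no generality [7]. Each observed variable has an alphabet $\{0,1,\dots\}$ of fixed finite size at least two. The reward $Y\in V$ is binary and has no children. We fix a topological order, to which "earlier" and "later" refer.

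Write $Pa(i)$ for the observed parents of $i$, and $i\leftrightarrow j$ if $i$ and $j$ share a hidden parent. For $W\subseteq V$, the graph $G[W]$ consists of the directed and bidirected edges within $W$. Its *districts* are its components under bidirected edges. A *sink* of $W$ is a node of $W$ with no child in $W$. Let $\overline W=W\cup Pa(W)$.

A *model* $\theta$ gives the hidden variables independent distributions on arbitrary finite sets. It gives each $i\in V$ a mechanism $p_i(v_i\mid v_{Pa(i)},u_i)$, where $u_i$ denotes the hidden parents of $i$. The model is *positive* if its observational distribution has full support. It is *interior* if all its mechanism probabilities are positive. Define
$$Q[W](v)=\mathbb E_u\prod_{i\in W}p_i(v_i\mid v_{Pa(i)},u_i),$$
which depends only on $v_{\overline W}$. The intervention $a=do(S_a=s_a)$, with $Y\notin S_a$, produces the distribution $P_a=Q[V\setminus S_a]$ evaluated at $v_{S_a}=s_a$. Its reward is $\mu_a=P_a(Y=1)$.

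We use three standard identities [22]:
$$Q[W]=\prod_{C\text{ a district of }G[W]}Q[C],\tag{1}$$
$$\sum_{v_i}Q[W]=Q[W\setminus\{i\}]\quad\text{for a sink } i \text{ of } W,\tag{2}$$
$$Q[C]=\prod_{i\in C}\frac{Q[W_{\le i}]}{Q[W_{<i}]}\quad\text{for a district } C\text{ of }G[W].\tag{3}$$
Identity (3) applies to positive models, in which $Q[W]\ge Q[V]>0$. Its numerators and denominators are marginals of $Q[W]$, by (2). For $W=V\setminus S_a$, its $i$-th ratio is the conditional probability under $P_a$ of $v_i$ given the earlier variables of $\overline C$.

**Pure Exploration with Given Experiments.** We are given a nonempty set $A$ of candidate *actions* and a set $B$ of playable *experiments*. Both are arbitrary sets of interventions. The case $B=\{do()\}$ is passive observation.

Let $R_a$ be the set of nodes, including $Y$, that have a directed path to $Y$ avoiding $S_a$. A setting of a node with no child in $R_a$ does not affect $\mu_a$. We *trim* such settings from all actions and merge duplicates, so that $\overline{R_a}=R_a\cup S_a$ for $a\in A$. Experiments are not trimmed. Write $\Delta_{aa'}=\mu_a-\mu_{a'}$.

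**Definition 1 (Identifiability).** Two positive models are *indistinguishable* if they have the same $P_b$ for all $b\in B$. A quantity is *identifiable* if it is equal in indistinguishable models. The *best action is identifiable* if every class of indistinguishable models has an action that is optimal in all its members.

An algorithm is *$(\varepsilon,\delta)$-PAC* if, in every positive model, it stops almost surely and returns an $\varepsilon$-optimal action with probability at least $1-\delta$.

## 3 Visible Coordinates and the Factors of a Gap

In this section we introduce coordinates that separate what $B$ reveals from what it does not. We then factor the reward gaps in these coordinates.

Call $F$ *reachable* from $W$ if it can be obtained from $W$ by repeatedly deleting a sink or passing to a district. Reachability of a bidirected-connected set is tested in polynomial time by the usual identification recursion [11, 21].

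**Definition 2 (Coordinates).** For every nonempty bidirected-connected set $F$ and every assignment $x$ to $\overline F$ that is nonzero on all sinks of $F$, let $q_{F,x}=Q[F](x)$. This coordinate is *visible* if, for some $b\in B$, the set $F$ is reachable from $V\setminus S_b$ and $x$ is consistent with $b$. Otherwise it is *invisible*. A polynomial is visible if it contains only visible coordinates.

Let $q(\theta)$ be the vector of all coordinates, and let $\mathcal Q=\{q(\theta):\theta\text{ interior}\}$. An *$\eta$-perturbation* of a model appends independent components to its hidden variables and changes each mechanism probability by at most $\eta$.

**Lemma 1.**

(a) Each $Q[W](v)$ is given, in all models, by one polynomial in coordinates $q_{F,x}$ such that $F$ is reachable from $W$ and $x$ agrees with $v$ outside $W$. The sets $F$ within a monomial are disjoint.

(b) Two positive models are indistinguishable if and only if their visible coordinates agree.

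(c) $\mathcal Q$ is open and connected, and its closure contains the coordinates of all models. For every interior $\theta$ and $\eta>0$, the interior $\eta$-perturbations of $\theta$ cover a neighborhood of $q(\theta)$.

Since $\mathcal Q$ is open, the polynomials in (a) are unique. We regard $\mu_a$ and $\Delta_{aa'}$ as polynomials from now on.

Call a district $D$ of $G[R_a]$ *resolved* if, for every assignment $x$ to $\overline D$ consistent with $a$, there is an experiment $b\in B$ consistent with $x$ such that $D$ is reachable from $V\setminus S_b$.

**Lemma 2.**

(a) $\mu_a$ is identifiable if and only if every district of $G[R_a]$ is resolved.

(b) Let $a\ne a'$ and let $D$ be a district of $G[R_a]$. Then $\Delta_{aa'}$ contains a coordinate $q_{F,x}$ with $F\supseteq D$. If $D$ is unresolved, this coordinate can be chosen invisible.

Part (a) is the criterion of [13, 17], stated for fixed alphabets and for experiments with specified values. Part (b) implies that a gap is identifiable only if both rewards are. To understand the *sign* of a gap, we need its factors.

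**Definition 3 (Necks and pieces).** Let $a\neq a'$.

- A *difference path* is a directed path to $Y$ whose first node is treated differently by $a$ and $a'$, and whose other nodes are set by neither action.
- A *neck* is a binary node of $R_a\cup R_{a'}$ that lies on every difference path.
- The *pieces* are the connected components, under both kinds of edges, of $G[R_a]\cup G[R_{a'}]$ after the directed edges out of all necks are deleted.

Distinct trimmed actions always have a difference path, as one sees by searching backward from $Y$. The node $Y$ is always a neck. We say that a polynomial *owns* a node $i$ if it contains a coordinate $q_{F,x}$ with $i\in F$.

**Theorem 1.** For $a\neq a'$, the gap $\Delta_{aa'}$ is a product of real irreducible polynomials, one for each piece. Each factor owns exactly the nodes of its piece. In particular, $\Delta_{aa'}$ is irreducible if every variable other than $Y$ has at least three values.

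For example, take the binary front-door graph $X\to M\to Y$, $X\leftrightarrow Y$, with $a=do(X=1)$ and $a'=do()$. All three nodes are necks, and the pieces are $\{M\}$ and $\{X,Y\}$. The gap is the effect of $X$ on $M$ multiplied by $P_{do(M=1)}(X=0,Y=1)-P_{do(M=0)}(X=0,Y=1)$.

## 4 Identifying the Best Action on General Graphs

### 4.1 The Criterion

An action is a *contender* if it is the unique optimal action in some model. By continuity, the model can be taken interior. This notion does not depend on $B$.

**Definition 4 (Gate).** Let $M\in R_a\setminus\{Y\}$ be binary, and let $U_M$ be its set of ancestors in $G[R_a]$, including $M$. Then $M$ is a *gate* of $a$ if every edge of $G[R_a]$ between $U_M$ and its complement is a directed edge out of $M$.

Write $a[M=m]$ for the action obtained by adding the setting $M=m$ to $a$ and trimming. If $M$ is a gate, then $R_{a[M=m]}=R_a\setminus U_M$, and (1) gives
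$$\mu_a-\mu_{a[M=m]}=P_a(M\ne m)\,\big(\mu_{a[M=1-m]}-\mu_{a[M=m]}\big).\tag{4}$$

**Theorem 2.** For every graph $G$, all finite alphabets and all sets $A$ and $B$, the best action is identifiable if and only if at least one of the following holds.

(i) Every contender has an identifiable reward.

(ii) There is an $a\in A$ such that every other action in $A$ has the form $a[M=m]$, for some gate $M$ of $a$ for which $\mu_{a[M=0]}$ and $\mu_{a[M=1]}$ are both identifiable.

Thus a learner who can always find the best action can also rank all contenders, and can evaluate all of them except at most one. Without binary variables, the exception disappears when $|A|>1$. In that case the conclusion also survives prior knowledge that confines the model to any connected open region, however small.

**Corollary 1.** Suppose that every variable other than $Y$ has at least three values. Restrict attention to models with $q(\theta)\in\mathcal O$, where $\mathcal O\subseteq\mathcal Q$ is open and connected. Then the best action is identifiable if and only if one action is optimal throughout $\mathcal O$, or every action that is uniquely optimal somewhere in $\mathcal O$ has an identifiable reward.

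The proof of Theorem 2 studies the region where a contender $a$ is optimal. Its walls are zero sets of irreducible factors of the gaps $\Delta_{aa'}$. If the best action is identifiable, all these walls must come from visible factors. When $\mu_a$ is not identifiable, we use Theorem 1 to find a mechanism that can be changed so that $a$ loses without crossing a visible wall. Such a mechanism exists unless (ii) holds.

### 4.2 Finding the Contenders

A *target family* consists of all interventions, with all values, on each set in a list $\mathcal S$. All interventions on at most $K$ variables form an example. Write $R_S$ for the set $R_a$ shared by the interventions on $S$. Say that $S'$ *dominates* $S$ if $R_{S'}\subsetneq R_S$ and every edge of $G[R_S]$ between $R_{S'}$ and its complement is directed into $R_{S'}$.

**Theorem 3.**

(a) Suppose each variable has a value that no action assigns to it, as when all actions have the form $do(S=\mathbf 1)$. Then every action is a contender.

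(b) Let $A$ be a target family. An action on a set dominated by a member of $\mathcal S$ is never a contender. If all variables other than $Y$ have at least $2^{n^2}$ values, every other action is a contender.

(c) For general action sets, deciding whether the best action is identifiable is coNP-hard. This holds with binary variables, one hidden variable and $B=\{do()\}$.

Suppose that $B$ is a target family, such as $\{do()\}$. In case (a), and in case (b) with large alphabets, Theorem 2 becomes a graphical test that runs in time polynomial in $n$ and the lengths of the lists. In particular, a target family with more than one action has an identifiable best action for all alphabets exactly when its undominated sets have identifiable rewards. By (c), no polynomial-time test covers all action sets unless P = NP.

## 5 Combinatorial Pure Exploration with Given Experiments

### 5.1 CPE Algorithm

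A *cell* consists of an experiment $b\in B$, a district $C$ of $G[V\setminus S_b]$, and an assignment to $\overline C\setminus S_b$. Its probability is taken under $P_b$. Let $J$ be the number of cells.

**Algorithm 1.** For $t=1,2,\dots$:

1. Play every $b\in B$ once and update the empirical frequency $\hat P(e)$ of every cell $e$.
2. Let $\beta_t=\sqrt{\ln(4Jt^2/\delta)/t}$. Let $\Theta_t$ be the set of positive models with $|\sqrt{P(e)}-\sqrt{\hat P(e)}|\le\beta_t$ for all cells $e$.
3. If some action is $\varepsilon$-optimal in every model of $\Theta_t$, return it.

Let $k$ be the largest district size in $G$. In the true model, let $p_{\min}$ be the smallest cell probability and $\Delta_{\min}$ the gap between the two best actions. The algorithm does not know these last two quantities.

**Theorem 4.** Suppose (i) or (ii) holds, $|A|>1$ and $\varepsilon\in(0,1)$. Then Algorithm 1 is $(\varepsilon,\delta)$-PAC. With probability at least $1-\delta$, it uses
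$$O\!\left(|B|\,H\log\frac{JH}{\delta}\right)\text{ plays},\qquad H=\frac{n^2(2k)^{2k}}{p_{\min}\max\{\Delta_{\min},\varepsilon\}^2}.$$

The error analysis follows the multiplicative approach of [2], and we make no claim about running time. Suppose in-degrees and districts are bounded and mechanism probabilities are bounded below. Then $p_{\min}=\Omega(1)$, so $H$ is polynomial in $n$ however many variables the actions set. The observation probabilities in the general-graph bound of [23] are at most $P(S_a=s_a)$, which in such models is exponentially small in $|S_a|$.

### 5.2 Lower Bound

**Theorem 5.** Suppose both (i) and (ii) fail. There are $c,\varepsilon_0>0$, depending only on $G$, the alphabets, $A$ and $B$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $\delta\le1/4$, every $(\varepsilon,\delta)$-PAC algorithm makes at least
$$c\,\varepsilon^{-2}\log(1/\delta)$$
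plays outside $B$ in expectation on some interior model. This holds even if the algorithm may play any intervention and is given $P_b$ exactly for all $b\in B$.

Playing all actions equally often attains this order in $\varepsilon$ and $\delta$. Hence unlimited data from $B$ either remove the need for further experiments or leave their worst-case rate unchanged. With $B=\{do()\}$, Theorem 2 says when observation alone solves CPE. With $B=A\setminus\{b\}$, it says when a learner confined to $A$ cannot avoid playing $b$.

## 6 Future Work

Three questions remain open. We have not characterized the contenders of a target family over small alphabets, where Theorem 3(b) gives only one direction. The constants in Theorems 4 and 5 are not claimed to be optimal in their dependence on the graph. Finally, policies that react to observed covariates create further factorizations, so Theorem 2 should have new exceptions for them.

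# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 1

Write $\Delta=\Delta_{aa'}$. By Lemma 1(a), $\Delta$ has total degree at most one in the coordinates whose set contains a given node. Degrees add under multiplication, so each node is owned by at most one irreducible factor, and no factor is repeated. A factor is affine in the mechanism of a node that it owns, and independent of the mechanism of any other node. By Lemma 2(b), each district of $G[R_a]$ or $G[R_{a'}]$ is owned by a single factor.

We will use the following fact, and its counterpart for $a'$.

> **(P)** If $i\in R_a$ lies on every difference path, then every directed path from $i$ to $Y$ in $G[R_a]$ is the final part of a difference path. In particular, it contains all necks later than $i$.

Indeed, if $a'$ set a node after $i$ on this path, the last such node would start a difference path avoiding $i$. So we may prepend the part of any difference path that leads up to $i$.

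**Step 1: each piece is owned by one factor.** By symmetry, it suffices to consider an edge $i\to j$ of $G[R_a]$ such that $i$ is not a neck. Suppose different factors own $i$ and $j$. With all other mechanisms fixed, $\Delta$ is then a function of $p_i$ times a function of $p_j$. We contradict this by exhibiting a $2\times2$ table of values of rank two.

Along any difference path we can install *signal mechanisms*. If one action leaves the first node unset, give that node a constant different from the value set by the other action. The second node outputs the indicator that the first has its value under $a$, and later nodes copy their predecessors. Then $Y=1$ under $a$ and $Y=0$ under $a'$.

*Case 1: $i$ lies on every difference path.* Then $i$ has at least three values. By (P), some difference path uses $i\to j$. Install signal mechanisms on it, except at $i$ and $j$. We can choose $p_i$ so that $i$ has a fixed value $\alpha'$ under $a'$ and any desired value $\alpha$ under $a$. Let $j$ output $\mathbf 1[v_i=\beta]$. When $\alpha$ and $\beta$ range over two values other than $\alpha'$, we obtain $\Delta=\mathbf 1[\alpha=\beta]$, which has rank two.

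*Case 2: a difference path $\pi$ avoids $i$.* Install signal mechanisms on $\pi$. Follow a directed path $i\to j\to\cdots\to Y$ in $G[R_a]$ until it first meets $\pi$, at a node $m$. Let $i$ be a constant $\alpha\in\{0,1\}$, and let the nodes strictly between $i$ and $m$ copy their predecessors.

Let $m$ act as before when it receives 1 along this side path. Otherwise let it output the value it previously had under $a'$. Nothing on $\pi$ changes under $a'$, while $Y=\alpha$ under $a$. Thus $\Delta=\alpha$. If instead $j$ always behaves as though $v_i=1$, then $\Delta=1$ for both values of $\alpha$. This table also has rank two.

**Step 2: $\Delta$ splits over the pieces.** Realize each mechanism as a function of its parents and private noise. Let the necks be $N_1<\dots<N_r=Y$. For $l\ge2$, let $T_l$ be the set of nodes with a directed path to $N_l$ that avoids $S_a\cup S_{a'}\cup\{N_{l-1}\}$. Then $T_l\subseteq R_a\cap R_{a'}$.

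Every parent of $T_l$ outside $T_l\cup\{N_{l-1}\}$ is set to the same value by both actions. Otherwise it would start a difference path missing $N_{l-1}$. Hence, under either action, $N_l=\psi_l(N_{l-1})$ for the same random function $\psi_l$. Define
$$\xi_1=N_1^{a}-N_1^{a'},\qquad \xi_l=\psi_l(1)-\psi_l(0)\quad(l\ge2),$$
where superscripts indicate the action. The necks are binary, so $Y^a-Y^{a'}=\xi_1\cdots\xi_r$.

Let $T_1$ consist of the ancestors of $N_1$ in $G[R_a]$ or $G[R_{a'}]$. Each $\xi_l$ depends only on the mechanisms, noises and hidden parents of $T_l$. By (P), the only neck in $T_l$ is $N_l$, so $T_l$ lies in the piece of $N_l$. If nodes in two different sets $T_l$ share a hidden parent, one of them is in $R_a\cap R_{a'}$, so they lie in the same piece. By independence,
$$\Delta=\prod_{\text{pieces }K}f_K,\qquad f_K=\mathbb E\prod_{l:\,N_l\in K}\xi_l.\tag{5}$$

The set $F$ of each coordinate in $\Delta$ lies in one piece. Fix the mechanisms outside $K$ so that the other terms of (5) are nonzero, for example as in a model with signal mechanisms. This shows that $f_K$ is a polynomial in coordinates within $K$. It owns all of $K$, and by Step 1 it is irreducible. ∎

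We record one consequence. To *negate* a binary node is to exchange the two outputs of its mechanism.

> **(N)** Negating a neck that neither action sets changes the sign of $\Delta$ and of the factor that owns this neck.

This holds because the negation changes the sign of exactly one $\xi_l$ in (5).

### A.2 Proof of Theorem 2 and Corollary 1

**Sufficiency.** The gaps are nonzero polynomials, so points without ties are dense in $\mathcal Q$. By Lemma 1(c) and continuity, some contender is optimal in every model. Under (i), the best contender is therefore optimal in all indistinguishable models. Under (ii), all rewards other than $\mu_a$ are identifiable. The sign of each $\Delta_{aa'}$ is identifiable by (4), because $P_a(M\neq m)>0$.

**Split points.** Call $q\in\mathcal Q$ a *split point* if two actions are optimal at $q$ and their derivatives in some invisible coordinate differ by $\sigma>0$. Let $e$ be the unit vector of that coordinate. For small $t>0$, Lemma 1 shows that $q\pm te$ are the coordinates of two indistinguishable interior models.

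All rewards are affine along this line. If $\mu^*$ denotes the optimal reward, then $\mu^*(q+te)+\mu^*(q-te)\ge2\mu^*(q)+\sigma t$. Thus every action $a$ satisfies
$$(\mu^*-\mu_a)(q+te)+(\mu^*-\mu_a)(q-te)\ge\sigma t.\tag{6}$$
A split point therefore rules out identifiability of the best action. We will prove that **if there is no split point, then (i) or (ii) holds.**

We use two standard facts of real algebraic geometry [3]. The common zeros of two coprime polynomials have codimension at least two. Removing an algebraic set of codimension at least two from a connected open set leaves a connected dense subset.

**Lemma 3.** Fix $a\in A$. Let $\mathcal O\subseteq\mathcal Q$ be open and connected. Suppose that it contains no split point, and no zero of a visible irreducible factor of any gap $\Delta_{aa'}$. If $a$ is uniquely optimal somewhere in $\mathcal O$, it is optimal throughout $\mathcal O$.

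*Proof.* List the remaining irreducible factors of these gaps, up to scalars. For each such factor $h$, choose an invisible coordinate in it, and let $\partial h$ be the derivative in that coordinate. The polynomials $h$ and $\partial h$ are coprime. Remove from $\mathcal O$ the common zeros of each pair $h,\partial h$, and those of each pair of distinct listed factors. The remainder $\mathcal O'$ is connected and dense.

Suppose $a$ is optimal and tied with $a'$ at a point of $\mathcal O'$. Exactly one factor $h$ of $\Delta_{aa'}$ vanishes there, and it is not repeated. Hence $\partial\Delta_{aa'}=(\Delta_{aa'}/h)\,\partial h\ne0$ at that point, making it a split point. So within $\mathcal O'$, the action $a$ is uniquely optimal wherever it is optimal. The set of such points is nonempty, open and closed in $\mathcal O'$, and hence is all of $\mathcal O'$. Continuity finishes the proof. ∎

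**Necessity.** Suppose there is no split point and (i) fails. Let $a$ be a contender whose reward is not identifiable. Let $d$ be any node in an unresolved district of $G[R_a]$. By Lemma 2(b), for every $a'\neq a$, the factor of $\Delta_{aa'}$ that owns $d$ is not visible.

Let $\mathcal T$ be the set of binary nodes that lie on every directed path from $d$ to $Y$ in $G[R_a]$, endpoints included. Call $c\in\mathcal T$ *bad for $a'$* if it is a neck of $(a,a')$, it is not set by $a'$, and it lies in the piece of $d$.

**Step 1: the structure of one pair.** Fix $a'\ne a$. Among the directed paths from $d$ to $Y$ in $G[R_a]$, choose one whose first neck is as late as possible. Call this neck $c(a')$. By (P), all the paths contain it, so $c(a')\in\mathcal T$. The chosen path from $d$ to $c(a')$ lies in the piece of $d$. Consequently, $c(a')$ is either bad for $a'$ or set by $a'$.

Suppose $a'$ sets $M=c(a')$ to $m$. Then every difference path starts at $M$. It follows that $a'=a[M=m]$, since a difference path for these two actions would be a difference path for $(a,a')$ avoiding $M$. In particular $R_{a'}\subset R_a$. By (P), the necks of $(a,a')$ are exactly the elements of $\mathcal T$ from $M$ onward. All ancestors $U_M$ of $M$ lie in the piece of $d$.

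If moreover no node is bad for $a'$, this piece contains no neck other than $M$. Following any directed path from a node of the piece to its first neck shows that the piece equals $U_M$. Every edge between $U_M$ and its complement is an edge out of a neck. Edges out of later necks cannot enter $U_M$, so $M$ is a gate. We have shown:

> If no node is bad for $a'$, then $a'=a[M=m]$ for a gate $M$ with $d\in U_M$.

We now show that there are no bad nodes. Suppose otherwise. Let $c$ be the earliest node that is bad for some action, and let $a'$ be such an action.

**Step 2: at most one visible factor owns $c$.** Let $g$ be a visible irreducible factor of some gap $\Delta_{aa''}$, and suppose its piece $K$ contains $c$. Then $d\notin K$.

If $c(a'')\ge c$, the path from $d$ to $c(a'')$ chosen in Step 1 contains $c$, which would put $d$ in $K$. Hence $c(a'')<c$. By the choice of $c$, the action $a''$ sets $M=c(a'')$. Step 1 gives $a''=a[M=m]$, with necks the elements of $\mathcal T$ from $M$ onward.

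The edges out of earlier elements of $\mathcal T$ lie in the piece of $d$, so deleting them does not affect $K$. Thus $K$ is the component of $c$ in $G[R_a]$ after the edges out of *all* of $\mathcal T$ are deleted. This description does not involve $a''$.

Since $M\notin K$, formula (5) for $f_K$ uses only terms $\xi_l$ with $l\ge2$. Each of these is determined by $a$ and two consecutive elements of $\mathcal T$. Therefore $g$ is the same polynomial, up to a scalar, for all such $a''$. By (N), it changes sign when $c$ is negated.

**Step 3: the contradiction.** Let $\theta$ be an interior model in which $a$ is uniquely optimal. Remove from $\mathcal Q$ the zeros of all visible irreducible factors of the gaps $\Delta_{aa''}$. Let $\mathcal O$ be the component containing $q(\theta)$. By Lemma 3, $\Delta_{aa'}\ge0$ on $\mathcal O$.

If no visible factor owns $c$, interpolate linearly from the mechanism of $c$ to its negation. This path stays in $\mathcal O$. By (N), it ends with $\Delta_{aa'}<0$, a contradiction.

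Otherwise, let $g$ be the factor from Step 2, normalized to be positive at $\theta$. For small $\eta$, every $\eta$-perturbation of $\theta$ has its coordinates in $\mathcal O$. In any such perturbation, replace the mechanism of $c$ by an arbitrary mechanism with positive probabilities.

Along the linear interpolation to this new mechanism, $g$ is affine and the other visible factors are constant. So if $g>0$ in the resulting model, that model lies in $\mathcal O$ and has $\Delta_{aa'}\ge0$. Negating $c$ shows that $g<0$ implies $\Delta_{aa'}\le0$. Hence
$$g\,\Delta_{aa'}\ge0\tag{7}$$
in all models obtained in this way.

Let $\theta_0$ be $\theta$ with $c$ replaced by a fair coin. By Lemma 1(c), inequality (7) holds in a neighborhood of $q(\theta_0)$. The fair coin is its own negation, so $g=0$ at $\theta_0$. The gradient of $g$ is nonzero there, because $g$ increases linearly along the segment from $q(\theta_0)$ to $q(\theta)$.

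Near $q(\theta_0)$, the set $\{g=0\}$ is therefore a smooth hypersurface across which $g$ changes sign. By (7), $\Delta_{aa'}$ vanishes on it. Since $g$ is irreducible, it divides $\Delta_{aa'}$. But the factor of $\Delta_{aa'}$ that owns $c$ also owns $d$, and so is not visible. This is a contradiction.

**Step 4: conclusion.** Every $a'\ne a$ thus equals $a[M=m]$ for a gate $M$ with $d\in U_M$. The node $M$ is the start of all difference paths, so it does not depend on the choice of $d$. Hence $U_M$ contains every unresolved district of $G[R_a]$. The districts of $G[R_a\setminus U_M]$ are then resolved for both values of $M$. By Lemma 2(a), both $\mu_{a[M=0]}$ and $\mu_{a[M=1]}$ are identifiable. This is (ii). ∎

**Proof of Corollary 1.** Sufficiency follows from the density of points without ties, as before. Conversely, suppose the best action is identifiable within $\mathcal O$. By (6), $\mathcal O$ has no split point. Let $a$ be uniquely optimal somewhere in $\mathcal O$, and suppose $\mu_a$ is not identifiable. By Theorem 1 and Lemma 2, every gap $\Delta_{aa'}$ is irreducible and not visible. Lemma 3 shows that $a$ is optimal throughout $\mathcal O$. ∎

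### A.3 Proof of Theorem 3

Given an assignment $z$, say that node $i$ *checks* $z$ if it outputs $z_i$ when all its observed parents agree with $z$, and a different value otherwise.

**(a)** Fix $a$. Let $z$ equal $s_a$ on $S_a$, equal 1 at $Y$, and equal a value never assigned by any action at each other node of $R_a$. Let every node of $R_a$ check $z$. Give each node of $S_a$ a constant mechanism that disagrees with $z$. Then $\mu_a=1$. Under any $a'\ne a$, the first node of a difference path disagrees with $z$. The disagreement propagates to $Y$, so $\mu_{a'}=0$.

**(b)** If $S'$ dominates $S$, then $Q[R_S]=Q[R_{S'}]\,Q[R_S\setminus R_{S'}]$, and the second factor does not depend on the values in $R_{S'}$. Every reward on $S$ is therefore an average of rewards on $S'$, and cannot be the unique maximum.

Now let $a$ be an action on an undominated set, and put $R=R_a$. Give each node of $R$ a private fair bit. Give each bidirected edge of $G[R]$ a hidden fair bit known to both endpoints.

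Each node of $R\setminus\{Y\}$ outputs a message listing its own bits and all bits reported by its parents in $R$. The format of each message is fixed by the graph and has at most $n+\binom n2$ bits. All remaining symbols mean "error". A node outputs an error if a parent in $R$ does, if two copies of a bit disagree, or if a parent in $S_a$ disagrees with $s_a$. The node $Y$ makes the same checks and outputs 1 if they pass. Nodes of $S_a$ have constant mechanisms that disagree with $s_a$. Then $\mu_a=1$.

Let $a'\neq a$ and $R'=R_{a'}$. There are three cases.

- If $R'\not\subseteq R$, some node of $S_a$ is unset and has a child with a path to $Y$ in $R\cap R'$. Then $\mu_{a'}=0$.
- If $R'=R$, some node of $S_a$ is set to a different value. Again $\mu_{a'}=0$.
- If $R'\subsetneq R$, the absence of domination gives an edge $i\to j$ or $i\leftrightarrow j$ with $i\in R'$ and $j\in R\setminus R'$. Consider the private bit of $i$, or the bit of this bidirected edge, respectively. On a path from $j$ to $Y$ in $R$, the last node outside $R'$ is set by $a'$. It reports an error or a fixed value for this bit. Meanwhile $i$ sends the true value toward $Y$ within $R'$. Thus $\mu_{a'}\le1/2$.

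Hence $a$ is a contender.

**(c)** We reduce from unsatisfiability of a nonempty 3-CNF formula on variables $1,\dots,p$, with three distinct variables in each clause [4]. Use binary nodes with edges $X_j\to M_j\to Y$ for $j=0,\dots,p$, and $X_0\leftrightarrow M_0$.

The action set contains $a=do(X_0=\dots=X_p=1)$. For each clause, with falsifying assignment $(c_j)$, it also contains the following sixteen actions. They set $M_0$ to either value. For each variable $j$ of the clause, they set either $M_j=c_j$ or $X_j=0$. For all remaining $j\ge1$, they set $X_j=1$.

By Lemma 2(a), $a$ is the only action whose reward is not identifiable. Condition (ii) fails, since every other action differs from $a$ on four branches. So the best action is identifiable exactly when $a$ is not a contender.

Suppose $z$ satisfies the formula. For $j\ge1$, let $M_j=z_j$ if $X_j=1$ and $M_j=1-z_j$ otherwise. Let $Y$ indicate that $(M_1,\dots,M_p)=z$. Then $a$ has reward 1 and all other actions have reward 0.

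Suppose the formula is unsatisfiable, and take any model. Let $\alpha_j$ and $\beta_j$ be the probabilities of $M_j=1$ under $do(X_j=1)$ and $do(X_j=0)$. Put $z_j=\mathbf 1[\alpha_j\ge\beta_j]$, so that $\alpha_j$ lies between $\beta_j$ and $z_j$. Some clause is falsified by $z$. The $M_j$ are independent, and the reward is affine in each of their means. Hence $\mu_a$ is a convex combination of the sixteen rewards of that clause, and $a$ is not uniquely optimal. ∎

### A.4 Proof of Theorem 4

Okamoto's inequality [20] states that a binomial frequency $\hat p$ from $t$ trials satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>\beta)\le2e^{-t\beta^2}$. So the true model $\theta$ is outside $\Theta_t$ with probability at most $\delta/(2t^2)$. With probability at least $1-\delta$ it belongs to every $\Theta_t$, and then the output is correct.

Suppose $\theta,\theta'\in\Theta_t$ and $\beta_t\le\sqrt{p_{\min}}/4$. The logarithms of their cell probabilities differ by at most $\rho=8\beta_t/\sqrt{p_{\min}}$. By (3), their values of $\ln Q[C]$ differ by at most $2k\rho$, for each district $C$ of $G[V\setminus S_b]$ and each assignment consistent with $b$.

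A bidirected-connected set $D\subseteq C$ that is reachable from $V\setminus S_b$ is also reachable from $C$, as one sees by intersecting the sequence of sets with $C$. Deleting a sink does not increase the logarithmic error. Passing to a smaller district multiplies it by at most $2k$, and this happens at most $k-1$ times. By (1) and Lemma 2(a), every identifiable reward therefore differs between $\theta$ and $\theta'$ by at most
$$\gamma=n(2k)^k\rho.$$

Suppose $2\gamma\le\max\{\Delta_{\min},\varepsilon\}$, and let $a^*$ be a contender that is optimal in $\theta$. Under (i), no other contender beats $a^*$ in $\theta'$ by more than $2\gamma-\Delta_{\min}\le\varepsilon$. Since some contender is optimal in $\theta'$, the action $a^*$ is $\varepsilon$-optimal there.

Under (ii), each gap $\Delta_{a^*a'}$ is a number in $(0,1]$ times a difference of two identifiable rewards, by (4). This difference is at least $\Delta_{\min}$ in $\theta$, and hence at least $-\varepsilon$ in $\theta'$. Again $a^*$ is $\varepsilon$-optimal in $\theta'$.

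In both cases the algorithm stops. The two conditions on $\beta_t$ hold for all $t$ beyond $O(H\log(JH/\delta))$, which gives the bound. By the Borel–Cantelli lemma, $\theta\in\Theta_t$ for all large $t$ almost surely, so the algorithm stops almost surely. ∎

### A.5 Proof of Theorem 5

By Section A.2, there is a split point $q$. Take $e$ and $\sigma$ as in (6), and put $t=3\varepsilon/\sigma$. For small $\varepsilon$, the points $q\pm te$ are realized by interior models $\theta^\pm$. By (6), no action is $\varepsilon$-optimal in both.

For $b\in B$ we have $P_b^+=P_b^-$. For every other intervention, the probabilities are affine in $t$ and positive at $t=0$. There are finitely many interventions, so $\mathrm{KL}(P_b^+\|P_b^-)\le Ct^2$ for a constant $C$ and all small $t$.

Let $N_b$ be the number of plays of $b$. The event that the output is $\varepsilon$-optimal for $\theta^+$ has probability at least $1-\delta$ under $\theta^+$ and at most $\delta$ under $\theta^-$. For such an event, the change-of-measure inequality [12, Lemma 1] gives
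$$\ln\frac1{2.4\delta}\le\sum_b\mathbb E^+[N_b]\,\mathrm{KL}(P_b^+\|P_b^-)\le\frac{9C\varepsilon^2}{\sigma^2}\sum_{b\notin B}\mathbb E^+[N_b].$$
This proves the theorem. The matching order is attained by uniform sampling [6]. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

**(a)** Use induction on $|W|$, and then on the number of sinks with value zero. We have $Q[\emptyset]=1$. If $W$ has several districts, apply (1). If $W$ is one district and all its sinks are nonzero, $Q[W](v)$ is a coordinate. Otherwise choose a sink $i$ with $v_i=0$. By (2),
$$Q[W](v)=Q[W\setminus\{i\}](v)-\sum_{x\neq0}Q[W](v\text{ with }v_i=x).$$
Each step preserves the stated properties.

**(b)** By (a), each $P_b$ with $b\in B$ is a polynomial in visible coordinates. Conversely, (2) and (3) compute every visible coordinate from these distributions.

**(c)** Fix a coordinate $q_{F,x}$. For $i\in F$ choose $x_i'\ne x_i$, with $x_i'=0$ if $i$ is a sink. Put
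$$g_i(v)=\big(\mathbf 1[v_i=x_i]-\mathbf 1[v_i=x_i']\big)\,\mathbf 1[v_{Pa(i)}=x_{Pa(i)}].$$
The product of these functions is
$$\phi_{F,x}(v)=\prod_{i\text{ a sink of }F}\big(\mathbf 1[v_i=x_i]-\mathbf 1[v_i=0]\big)\prod_{\text{other }j\in\overline F}\mathbf 1[v_j=x_j].$$

Place new independent uniform signs on the edges of a bidirected spanning tree of $F$. Let $\chi_i$ be the product of the signs at $i$. For $F'\subseteq F$, the mean of $\prod_{i\in F'}\chi_i$ is one if $F'$ is empty or equals $F$, and zero otherwise.

In an interior model, replace $p_i$ by $p_i+t_i\chi_ig_i$ for $i\in F$. For small $t_i$ this gives another interior model. Put $t=\prod_it_i$. Expanding the product shows that $Q[W]$ is unchanged unless $F\subseteq W$, in which case it increases by
$$t\,\phi_{F,x}\,Q[W\setminus F].\tag{8}$$
Thus $q_{F,x}$ increases by exactly $t$. The only other coordinates that can change have sets strictly containing $F$, and each changes by at most $|t|$.

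To reach a nearby target vector, correct the coordinates one at a time in order of increasing $|F|$, taking $|t_i|=|t|^{1/|F|}$. There are finitely many corrections, and all tend to zero as the target approaches $q(\theta)$. This proves the perturbation statement and the openness of $\mathcal Q$.

Any two interior models can be placed on the product of their hidden spaces and joined by linear interpolation of their mechanisms. Hence $\mathcal Q$ is connected. Mixing each mechanism with a small amount of uniform noise shows that every model is a limit of interior models. ∎

### B.2 Proof of Lemma 2

Call $q_{D,x}$ a *top coordinate* of $a$ if $D$ is a district of $G[R_a]$ and $x$ is consistent with $a$. An experiment from which $D$ is reachable sets no node of $D$. So $D$ is unresolved exactly when one of its top coordinates is invisible. If $D$ is resolved, Lemma 1(a) shows that all values of $Q[D]$ consistent with $a$ are visible polynomials.

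By (8), the derivative of $Q[D]$ in $q_{D,x}$ is $\phi_{D,x}$. Hence
$$\frac{\partial\mu_a}{\partial q_{D,x}}=\sum_{v:\ v_Y=1,\ v_{S_a}=s_a}\phi_{D,x}(v)\,Q[R_a\setminus D](v),\tag{9}$$
where $v$ ranges over assignments to $\overline{R_a}$. Extend $x$ to an assignment $z$ with $z_Y=1$ and $z_{S_a}=s_a$. Let all nodes of $R_a\setminus D$ check $z$, as defined in Section A.3.

We claim that $\phi_{D,x}(v)Q[R_a\setminus D](v)=0$ for every $v\ne z$ with $v_Y=1$. Let $i$ be the last node with $v_i\ne z_i$. It has a child $j\in R_a$, and $v_j=z_j$. If $j\notin D$, the mechanism of $j$ makes the term zero. If $j\in D$, then $i\in\overline D$ is not a sink of $D$, so $\phi_{D,x}(v)=0$. This proves the claim, and (9) equals one in this model.

**(a)** We have shown that every top coordinate occurs in $\mu_a$. Thus $\mu_a$ is visible exactly when all districts are resolved. By Lemma 1(b) and the openness of $\mathcal Q$, a polynomial is identifiable exactly when it is visible.

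**(b)** First suppose that $R_a$ is not a proper subset of $R_{a'}$. We show that every top coordinate $q_{D,x}$ of $a$ occurs in $\Delta_{aa'}$.

- If $R_a=R_{a'}$, then $S_a=S_{a'}$ and $s_a\ne s_{a'}$. By the claim, the derivative of $\mu_{a'}$ is zero in the model above, while that of $\mu_a$ is one.
- If $D\not\subseteq R_{a'}$, then $\mu_{a'}$ does not contain $q_{D,x}$.
- Otherwise there is a node $i\in R_a\setminus R_{a'}$ outside $D$. Change its mechanism so that it never outputs $z_i$. Then (9) drops from one to zero, while the derivative of $\mu_{a'}$ is unchanged.

In each case the two derivatives are different polynomials, as required.

Finally, suppose $R_a\subsetneq R_{a'}$, and let $D'\supseteq D$ be the corresponding district of $G[R_{a'}]$. By the previous case, all top coordinates of $a'$ on $D'$ occur in $\Delta_{aa'}$. This proves (b) unless $D$ is unresolved and $D'$ is resolved. In that case an invisible top coordinate on $D$ occurs in $\mu_a$. It does not occur in $\mu_{a'}$, because the factor $Q[D']$ is visible and the other districts are disjoint from $D$. So it occurs in $\Delta_{aa'}$. ∎

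## References

[1] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

[2] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] S. Cook. The complexity of theorem-proving procedures. STOC, 1971.

[5] Y. Cui and E. Tchetgen Tchetgen. On a necessary and sufficient identification condition of optimal treatment regimes with an instrumental variable. *Statistics & Probability Letters*, 2021.

[6] E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT, 2002.

[7] R. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.

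[8] R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.

[9] R. Evans and T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.

[10] C. Fernández-Loría and F. Provost. Causal decision making and causal effect estimation are not the same… and why it matters. *INFORMS Journal on Data Science*, 2022.

[11] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. UAI, 2006.

[12] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[13] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. UAI, 2022.

[14] F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.

[15] S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? NeurIPS, 2018.

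[16] S. Lee and E. Bareinboim. Structural causal bandits with non-manipulable variables. AAAI, 2019.

[17] S. Lee, J. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. UAI, 2019.

[18] C. Manski. Identification problems and decisions under ambiguity. *Journal of Econometrics*, 2000.

[19] T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

[20] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 1959.

[21] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.

[22] J. Tian and J. Pearl. A general identification condition for causal effects, AAAI, 2002; and On the testable implications of causal models with hidden variables, UAI, 2002.

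[23] N. Xiong and W. Chen. Combinatorial pure exploration of causal bandits. arXiv:2206.07883, 2022.

[24] J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandits: a causal approach. IJCAI, 2017.
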